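\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{False locks of a sign-based frequency estimator for periodic
multi-tone oscillations: a sharp threshold at band ratio three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ruderman's one-parameter frequency estimator replaces the regressor of
an adaptive notch filter by its sign. We ask where it can settle when
the gain is small and the input is a noise-free periodic sum of tones
with frequencies in $[a,b]$. With the linear regressor, all equilibria
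of the averaged dynamics lie in $[a,b]$. With the sign, they never
exceed $b$, but they can lie below $a$. We prove that their infimum over
all such inputs is $a(3-b/a)^{1/4}$, up to absolute constant factors,
when $b<3a$, and zero when $b\ge 3a$. The infimum equals $a$ for
$b\le 7a/4$ and is smaller than $a$ for $b>2a$; the transition between
these two ratios is not located. The bounds carry over to the estimator's
trajectories for sufficiently small gain. The proof rests on an
inequality of independent interest. The slopes of such a signal at its
zeros control its $L^1$ norm, uniformly in the number of tones, exactly
when $b<3a$, and the best constant has order $a^2(3-b/a)^{1/2}$.
\end{abstract}

\end{frontmatter}

\section{Introductory note}
\label{sec:1}

Adaptive notch filters (ANFs) are a standard means of estimating an
oscillation frequency online (see, e.g., \cite{hsu,mojiri}). Ruderman
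\cite{ruderman} proposed a critically damped version with one design
parameter. Its adaptation law uses the sign of a filter state in place
of the state itself. The analysis in \cite{ruderman} concerns one tone
with slowly varying amplitude and noise. For one tone, the sign changes
the speed of the averaged adaptation but leaves its equilibrium in
place.

Measured vibrations usually contain several tones. One then expects the
estimate to be some average of the frequencies present, and for the
classical ANF it is. This paper asks whether the sign preserves that
property and, if not, how far from the spectrum the estimate can settle.
We determine the worst case over periodic inputs up to absolute constant
factors. It is governed by the ratio of the band edges, and the critical
ratio is three. Signed regressors are known to destabilize least mean
squares adaptation for certain inputs \cite{sethares}, but we know of no
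earlier result on where a sign-based frequency estimator can settle.

Section \ref{sec:2} states the problem. Section \ref{sec:3} compares the
linear and signed laws and relates the problem to known inequalities.
The theorems and their proofs are in Section \ref{sec:4}. Section
\ref{sec:5} gives two explicit examples, and Section \ref{sec:6}
concludes.

\section{Problem statement}
\label{sec:2}

The estimator of \cite{ruderman}, with input $\sigma$ and gain
$\gamma>0$, is
\begin{equation}
\dot x_1=x_2,\qquad
\dot x_2=-\theta^2x_1+2\theta(\sigma-x_2),\qquad
\dot\theta=-\gamma\,\sign(x_1)(\sigma-x_2).
\label{eq:est}
\end{equation}
Solutions are absolutely continuous, and $\sign(0)$ may take any value in
$[-1,1]$. For $0<a\le b$, let $\T[a,b]$ be the set of nonzero real
periodic trigonometric polynomials whose angular frequencies all lie in
$[a,b]$. The period $T$, the number of tones, and their amplitudes and
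phases are unrestricted. We assume $\sigma\in\T[a,b]$ throughout.

For frozen $\theta>0$, the filter has a unique periodic response
$x_\theta\in\T[a,b]$, given by
\begin{equation}
x_\theta''+2\theta x_\theta'+\theta^2x_\theta=2\theta\sigma .
\label{eq:frozen}
\end{equation}
The averaged adaptation law is $\dot\theta=\gamma f(\theta)$, where
\begin{equation}
f(\theta)=-\frac1T\int_0^T\sign(x_\theta)(\sigma-x_\theta')\,dt .
\label{eq:f}
\end{equation}
The function $f$ is continuous, since $x_\theta$ has finitely many zeros
per period. We call a positive zero of $f$ a \emph{lock}. The quantity
to be determined is
\[
\ell(r)=\inf\bigl\{\theta/a:\ \theta\text{ is a lock for some }
\sigma\in\T[a,ra]\bigr\},\qquad r\ge1 .
\]
By time scaling, $\ell$ does not depend on $a$. It is nonincreasing, and
a single tone shows that $\ell\le1$.

\section{Adaptive notch filter with linear and signed regressor}
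\label{sec:3}

By \eqref{eq:frozen}, the output error is
$\sigma-x_\theta'=(x_\theta''+\theta^2x_\theta)/(2\theta)$. Up to positive
scaling factors, the ANFs of \cite{hsu,mojiri} multiply this error by
$x_\theta$. Their locks therefore satisfy
\begin{equation}
\theta^2=\int_0^T (x_\theta')^2\,dt\Big/\int_0^T x_\theta^2\,dt ,
\label{eq:linear}
\end{equation}
and they lie in $[a,b]$ by Parseval's identity. For the signed law, put
\begin{equation}
S(x)=\sum_{t\in[0,T):\,x(t)=0}|x'(t)|,\qquad
Q(x)=\frac{-\int_0^T\sign(x)\,x''\,dt}{\int_0^T|x|\,dt}
=\frac{2S(x)}{\int_0^T|x|\,dt}.
\label{eq:Q}
\end{equation}
The last equality follows by integrating between consecutive zeros. Then
\begin{equation}
f(\theta)=\frac{Q(x_\theta)-\theta^2}{2\theta T}\int_0^T|x_\theta|\,dt .
\label{eq:fQ}
\end{equation}
Moreover, for any $x\in\T[a,b]$ and $\theta>0$, equation
\eqref{eq:frozen} defines an input $\sigma\in\T[a,b]$ with $x_\theta=x$.
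Hence \emph{the possible locks are exactly the positive values of
$\sqrt{Q}$ on $\T[a,b]$}.

A positive lower bound for $Q$ is the case $p=1$ of the
frequency-localized Bernstein inequality
\begin{equation}
-\int x''\,\sign(x)|x|^{p-1}\,dt\ \ge\ c_p\,a^2\int|x|^p\,dt .
\label{eq:bern}
\end{equation}
For $1<p<\infty$, this inequality is due to Danchin and Planchon
\cite{danchin,planchon}. Further proofs and periodic versions are in
\cite{li,lisire}. The constant in \cite{li} has order $(p-1)/p^2$ and
vanishes at the endpoint needed here. Indeed, $Q(\sin^3t)=0$.

Counting zeros shows why the ratio three matters. A signal in $\T[a,b]$
has at most $bT/\pi$ zeros per period, counted with multiplicity. By the
Sturm--Hurwitz theorem (see \cite{eremenko}), it has at least $aT/\pi$
sign changes. If $Q(x)=0$, every sign change is at least triple, and so
$b\ge3a$. This argument gives no bound uniform in $T$, because the simple
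zeros could lie where $x$ is very small. The quantitative oscillation
inequalities of \cite{steinerberger,jiang} likewise bound the number of
zeros, and not the slopes at them. The main contribution below is a
uniform bound for the slopes, of the best possible order.

\section{Main results}
\label{sec:4}

Unless stated otherwise, $c$ and $C$ denote positive absolute constants
that may change from line to line.

\begin{thm}
\label{thm:locks}
For inputs in $\T[a,b]$, no lock exceeds $b$. The lowest locks satisfy
\begin{equation}
c\,(3-r)^{1/4}\le\ell(r)\le C\,(3-r)^{1/4}\quad(1\le r<3),\qquad
\ell(r)=0\quad(r\ge3).
\label{eq:main}
\end{equation}
Furthermore, $\ell(r)=1$ for $r\le7/4$, and $\ell(r)<1$ for $r>2$.
\end{thm}

The lower bound comes from the following inequality, which is proved in
Sections \ref{sec:local} and \ref{sec:weak}. For a $T$-periodic set $E$,
we write $|E|$ for its measure in one period, and we put
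$\|x\|_{2,\infty}=\sup_{\lambda>0}\lambda\,|\{|x|>\lambda\}|^{1/2}$.

\begin{thm}
\label{thm:weak}
If $x\in\T[1,b]$ with $b<3$, then $\|x\|_{2,\infty}\le C\,S(x)$. The
constant depends neither on $b$ nor on the period.
\end{thm}

\subsection{Location of the locks}

\begin{proof}[Proof of Theorem \ref{thm:locks}]
Bernstein's inequality $\int_0^T|x''|\le b^2\int_0^T|x|$ (see
\cite[Ch.~X]{zygmund}) gives $Q\le b^2$, which is the first claim. From
now on, $a=1$.

\emph{Lower bound in \eqref{eq:main}.} Let $x\in\T[1,3-\delta]$ with
$0<\delta\le2$, and choose a period $T\ge2/\delta$. Let $g$ be the
$T$-periodization of $2\bigl(\sin(\delta t/16)/(\delta t/16)\bigr)^2$.
It is a nonnegative trigonometric polynomial with frequencies at most
$\delta/8$. Also, $g\ge1$ for $|t|\le1/\delta$, and
$\int_0^Tg=32\pi/\delta$.

The frequencies of $x(t)g(t-u)$ lie in $[1-\delta/8,\,3-7\delta/8]$, a
band of ratio less than three. Theorem \ref{thm:weak} applies after a
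time scaling by a factor between $3/4$ and $1$. The real zeros of $g$ are
multiple and add nothing to $S$. Since
$\int_E|h|\le2|E|^{1/2}\|h\|_{2,\infty}$, we get
\[
\int_{|t-u|\le1/\delta}|x|\,dt\le C\delta^{-1/2}
\sum_{t\in[0,T):\,x(t)=0}|x'(t)|\,g(t-u).
\]
Integration over $u\in[0,T]$ gives
$\int_0^T|x|\le C\delta^{-1/2}S(x)$, that is, $Q(x)\ge c\delta^{1/2}$.
In particular, $\ell(r)^2=\inf_{\T[1,r]}Q$ for $r<3$.

\emph{Upper bound in \eqref{eq:main}.} By monotonicity, it suffices to
find $x\in\T[1,3-\delta]$ with $Q(x)\le C\delta^{1/2}$ when $1/\delta\ge2$
is an integer. This also gives $\ell(r)=0$ for $r\ge3$. Put
$T=2\pi/\delta$ and $F(t)=(1-e^{i\delta t})^{-1/2}$. This function is
integrable over a period, has mean one, and has no negative frequencies.
Let $\chi$ be a Schwartz function whose Fourier transform is supported in
$[-1,1]$ and equals one near zero. Define
\[
F_1=\chi*F,\qquad
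x=\re\bigl(3F_1e^{it}-\overline{F_1}\,e^{i(3-\delta)t}\bigr)
\in\T[1,3-\delta].
\]
The coefficient of $e^{it}$ shows that $\int_0^T|x|\ge3T/2$. With $F$ in
place of $F_1$, the same expression equals, for $0<t<T$,
\[
x_0=4A\cos^3\psi,\qquad A=\bigl(2\sin(\delta t/2)\bigr)^{-1/2},\qquad
\psi=t+(\pi-\delta t)/4 .
\]
Let $d=\min(t,T-t)$. Then $A$ is comparable to $(\delta d)^{-1/2}$, and
$|F^{(j)}|\le C_j\delta^{-1/2}d^{-1/2-j}$. The integral of $|F|$ over any
unit interval is at most $C\delta^{-1/2}$, so
$|x'|+|x''|\le C\delta^{-1/2}$ everywhere. Convolution with $\chi$
reproduces polynomials. Use Taylor's formula of degree four within
distance $d/2$ of $t$, and the rapid decay of $\chi,\chi'$ elsewhere. This
gives
\[
|x-x_0|+|x'-x_0'|\le C\delta^{-1/2}d^{-5}\qquad(d\ge1).
\]
At a zero of $x$ with $d\ge1$, it follows that $|\cos\psi|\le Cd^{-3/2}$
and $|x'|\le C\delta^{-1/2}d^{-3}$. Thus, for $j\ge1$, the zeros with
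$j\le d\le j+1$ lie in boundedly many intervals of length $O(j^{-3/2})$.
By Rolle's theorem, the sum of $|x'|$ over the zeros in an interval is at
most its value at the first zero plus the integral of $|x''|$. These zeros
therefore contribute at most $C\delta^{-1/2}j^{-3/2}$ to $S(x)$. By the
same argument, those with $d\le1$ contribute at most $C\delta^{-1/2}$.
Hence $S(x)\le C\delta^{-1/2}$ and $Q(x)\le C\delta^{1/2}$.

\emph{Ratios up to $7/4$.} As in \cite{li}, we alter a symbol outside the
band so as to obtain a positive kernel. Let $\Psi$ be the continuous even
$2$-periodic function with $\Psi(0)=0$ whose second derivative on one
period is
\[
\Psi''=2+4\Delta_0-\tfrac32(\Delta_{3/4}+\Delta_{5/4})
-10\cdot\mathbf 1_{[3/4,\,5/4]} ,
\]
where $\Delta_\xi$ is the unit mass at $\xi$. The right-hand side has
total mass zero, and $\Psi(\xi)=2\xi+\xi^2$ on $[0,3/4]$. The Fourier
series is $\Psi(\xi)=\sum_{n\ge1}c_n(1-\cos n\pi\xi)$, with
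\[
(n\pi)^2c_n=4-(-1)^n\Bigl(3\cos\frac{n\pi}4+\frac{20}{n\pi}
\sin\frac{n\pi}4\Bigr).
\]
Clearly $c_1>0$. The modulus of the bracket is at most $10/\pi$ for even
$n$, and at most $(3+20/(3\pi))/\sqrt2<4$ for odd $n\ge3$. So all $c_n$
are positive. Since $\omega^2-1=\Psi(\omega-1)$ on $[1,7/4]$, every
$x\in\T[1,7/4]$ satisfies
\[
-x''(t)-x(t)=\sum_{n\ge1}c_n\Bigl(x(t)-(-1)^n
\frac{x(t+n\pi)+x(t-n\pi)}2\Bigr).
\]
Multiply by $\sign x(t)$ and integrate over a period. Each term on the
right is nonnegative, so $Q(x)\ge1$.

\emph{Ratios above $2$.} Take a rational $\nu$ with
$0<\nu<\min(1,r-2)$, and put $\mu_\pm=(2\pm\nu)^2-1$. Choose
$1<B<\mu_+/\mu_-$, and set
\[
h=B\cos((2-\nu)t)-\cos((2+\nu)t),\qquad h_1=-h''-h,\qquad
x=\sin t+\varepsilon h .
\]
The square wave $\sign\sin t$ is orthogonal to $h_1$. For small
$\varepsilon$, the zeros of $x$ are
$n\pi-(-1)^n\varepsilon h(n\pi)+O(\varepsilon^2)$. Therefore
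\begin{align*}
\int_0^T\sign(x)(-x''-x)\,dt
&=\varepsilon\int_0^T(\sign x-\sign\sin t)\,h_1\,dt\\
&=2\varepsilon^2(B-1)(B\mu_--\mu_+)\sum_{0\le n\pi<T}\cos^2(\nu n\pi)
+O(\varepsilon^3).
\end{align*}
This is negative for small $\varepsilon>0$, and then $0<Q(x)<1$.
\end{proof}

\subsection{Trajectories of the estimator}

The next lemma is a standard averaging argument (cf.\ \cite{khalil}). We
include it because \eqref{eq:est} is discontinuous.

\begin{lem}
\label{lem:avg}
Let $0<\theta_-<\theta_+$ and $f(\theta_-)>0>f(\theta_+)$. Fix $\eta>0$
and a compact set of initial states with $\theta_-<\theta(0)<\theta_+$.
For all sufficiently small $\gamma$, every solution of \eqref{eq:est}
from this set exists and satisfies $\theta_-<\theta(t)<\theta_+$ for all
$t\ge0$. For all large $t$, $\theta(t)$ is within $\eta$ of a lock.
\end{lem}

\begin{proof}
Here constants may depend on the data, but not on $\gamma$. Let $A_\theta$
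be the system matrix of the filter, and let $P_\theta$ solve
$A_\theta^TP_\theta+P_\theta A_\theta=-I$. The error
$e=(x_1-x_\theta,\,x_2-x_\theta')^T$ obeys
$\dot e=A_\theta e+O(|\dot\theta|)$, with $|\dot\theta|\le C\gamma(1+|e|)$,
while $\theta\in[\theta_-,\theta_+]$. So
\[
\tfrac{d}{dt}\,e^TP_\theta e\le-|e|^2+C\gamma|e|(1+|e|)^2 .
\]
For small $\gamma$, this gives $|e(t)|\le C\exp(-ct)+C\gamma$. Up to time
$\gamma^{-1/2}$, $\theta$ moves by $O(\gamma^{1/2})$, and afterwards
$e=O(\gamma)$. On a later period $[t,t+T]$, the signs of $x_1$ and
$x_{\theta(t)}$ differ only where $|x_{\theta(t)}|\le C\gamma$. By
compactness, the measure of this set tends to zero uniformly in
$\theta(t)$. Thus, uniformly as $\gamma\to0$,
\begin{equation}
\theta(t+T)-\theta(t)=\gamma T\bigl(f(\theta(t))+o(1)\bigr).
\label{eq:step}
\end{equation}
This keeps $\theta$ away from $\theta_\pm$ and proves the first claim.

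Remove the locks from $[\theta_-,\theta_+]$. Only finitely many of the
remaining components contain a point at distance at least $\eta/2$ from
the removed set. In each of these, the points at distance at least
$\eta/4$ form an interval on which $f$ is bounded away from zero. By
\eqref{eq:step}, the sequence $\theta(kT)$ leaves such an interval after
finitely many steps, in the direction of $f$. It never returns deeper than
$O(\gamma)$. The second claim follows.
\end{proof}

\begin{thm}
\label{thm:dyn}
(i) Let $\sigma\in\T[a,b]$ with $b<3a$. Fix $\eta>0$ and a compact set of
initial states with $\theta(0)>0$. For sufficiently small $\gamma$, all
solutions from this set satisfy
$\ell(b/a)\,a-\eta\le\theta(t)\le b+\eta$ for all large $t$.

(ii) Let $r\ge1$ and $\theta_1>\ell(r)\,a$. There is an input
$\sigma\in\T[a,ra]$ with the following property. For every compact set of
initial states with $0<\theta(0)<\theta_1$, and sufficiently small
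$\gamma$, all solutions from this set satisfy $0<\theta(t)<\theta_1$ for
all $t\ge0$.
\end{thm}

\begin{proof}
If $b<3a$, then \eqref{eq:fQ} shows that $f>0$ below $\ell(b/a)a$ and
$f<0$ above $b$. Lemma \ref{lem:avg} gives (i). For (ii), Theorem
\ref{thm:locks} provides $x\in\T[a,r'a]$ with $r'\le r$, $r'<3$ and
$Q(x)<\theta_1^2$. Choose $\sigma$ so that $x_{\theta_1}=x$. Then
$f(\theta_1)<0$ and $f>0$ near zero, so Lemma \ref{lem:avg} applies with
$\theta_+=\theta_1$.
\end{proof}

\subsection{Signals with nearly flat zero crossings}
\label{sec:local}

It remains to prove Theorem \ref{thm:weak}. For $x\in\T[1,3]$, let
$\hat x$ be the Hilbert transform of $x$, and let $z=x+i\hat x$ be the
analytic signal. All three are entire functions of $w=t+iy$. The proof
uses
\[
H=xz^3 ,
\]
which tends to zero as $y\to+\infty$ when $b<3$. We show that $H$ is
nearly positive above any long stretch where the zero crossings of $x$
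are nearly flat and $x$ is not too small. A conjugate-function estimate
then bounds the set where $H$ is large.

Write $\br{w}=1+|w|$, and let $Z=\{t_n\}$ be the set of real zeros of $x$.
In this subsection we assume, with $0<\varepsilon\le1$, that
\begin{equation}
|x(t)|\le\br{t}^2\quad(t\in\R),\qquad
|x'(t_n)|\le\varepsilon\br{t_n}^2\quad(t_n\in Z).
\label{eq:hyp}
\end{equation}
We also use $J=x\hat x'-x'\hat x=-i(xz'-x'z)$. On $\R$ it equals
$\im(\bar zz')$, so its frequencies are at most $2$. Low-pass products of
this kind were used by Logan \cite{logan}.

The functions $x',\hat x,\hat x'$ are convolutions of $x$ with fixed
Schwartz functions, so they are $O(\br{t}^2)$ on $\R$. Dividing by a power
of $w+i$ and applying the maximum principle, we obtain
\begin{equation}
|e^{3iw}x|+|e^{3iw}\hat x|+|e^{-iw}z|\le C\br{w}^2,\qquad
|e^{2iw}J|\le C\br{w}^4\qquad(\im w\ge0).
\label{eq:growth}
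\end{equation}
Let $\Phi$ be the periodic zero-free analytic function on $\im w>0$ whose
argument is the Poisson integral of $\arctan(\hat x/x)$, normalized by
$|\Phi(i)|=1$. Then $\re\Phi>0$, and the Schwarz--Pick lemma gives
\begin{equation}
|\Phi(w)|^{\pm1}\le C\br{w}^2/\im w,\qquad |\Phi'/\Phi|\le1/\im w .
\label{eq:pick}
\end{equation}
Define
\[
V=z/\Phi,\qquad \rho=xV^3=H/\Phi^3,\qquad \tau=JV^2 .
\]

\begin{lem}
\label{lem:poly}
Under \eqref{eq:hyp}, $\rho$ and $\tau$ extend analytically to
$\mathbb C\setminus Z$, and $\rho\ge0$ on $\R\setminus Z$. There are real
polynomials $p,q$ of degree at most $15$ such that
\begin{equation}
|\rho(w)-p(w)|+|\tau(w)-q(w)|\le
C\sqrt\varepsilon\,\br{w}^{16}\bigl(1+\dist(w,Z)^{-2}\bigr).
\label{eq:poly}
\end{equation}
\end{lem}

\begin{proof}
Between zeros of $x$, the function $\arctan(\hat x/x)$ is real analytic.
There $V$ has real boundary values with the sign of $x$. By reflection,
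$V$ extends to $\mathbb C\setminus Z$, with
\begin{equation}
|V(w)|\le C\br{w}^4e^{-|\im w|}/|\im w| .
\label{eq:V}
\end{equation}
The sub-mean inequality for $|V|^{1/2}$, on discs of radius $|w-t_n|/2$,
shows that each $t_n$ is at most a simple pole. The residue is
$v_n=iz(t_n)m_n$, where $m_n$ is the mass at $t_n$ of the Herglotz measure
of $1/\Phi$. Since $\sum m_n/(1+t_n^2)\le\re(1/\Phi(i))\le1$, we have
\begin{equation}
\sum_n|v_n|\br{t_n}^{-4}\le C .
\label{eq:res}
\end{equation}

Put $\Omega(w)=w^2+4$, $W=xV$ and $W_1=W/\Omega^3$. The function $W$ is
entire, periodic, and nonnegative on $\R$. By \eqref{eq:growth},
\eqref{eq:V} and the maximum principle, $|W_1|\le C$ on $|\im w|\le1$. So
$|W_1''|\le C$ on $\R$. Since $W_1\ge0$, this implies
$(W_1')^2\le CW_1$, and $\sqrt{W_1}$ is Lipschitz with constant $C$. Also,
$W(t_n)=x'(t_n)v_n$. Hence
\begin{equation}
W_1(t_n)\le C\varepsilon,\qquad |W_1[t_n,t_j]|\le C\sqrt\varepsilon ,
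\label{eq:W}
\end{equation}
where $[\cdot,\cdot]$ denotes the divided difference, or the derivative if
$n=j$.

Both $\rho$ and $\tau$ are $O(\br{w}^{14})$ for $|\im w|\ge1$. By
periodicity, they are bounded on a sequence of vertical segments that
cross the strip $|\im w|\le1$ and avoid $Z$. Let $p$ and $q$ be the
polynomials of degree at most $15$ such that $\rho-p$ and $\tau-q$ vanish
to order eight at $\pm2i$. They are real by symmetry. The residue theorem
on expanding squares gives
\begin{equation}
\frac{\rho(w)-p(w)}{\Omega(w)^8}
=\sum_n\operatorname*{Res}_{u=t_n}\frac{\rho(u)}{\Omega(u)^8(w-u)},
\label{eq:ML}
\end{equation}
and likewise for $\tau-q$. We must bound both sums by
$C\sqrt\varepsilon\,(1+\dist(w,Z)^{-2})$.

At $t_n$ we have $J=-x'\hat x$ and $J'=-x''\hat x$. The principal part of
$\tau$ there is therefore
\[
-\hat x(t_n)\,v_n\Bigl(\frac{W(t_n)}{(u-t_n)^2}
+\frac{2W'(t_n)}{u-t_n}\Bigr).
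\]
By \eqref{eq:W}, its coefficients are at most
$C\sqrt\varepsilon\,|v_n|\br{t_n}^8$ in modulus. Now \eqref{eq:res} gives
the bound for $\tau$.

For $\rho=WV^2$, write
\[
\frac{V(u)}{\Omega(u)^2}=\sum_n\frac{b_n}{u-t_n}+U(u),\qquad
b_n=\frac{v_n}{\Omega(t_n)^2},\qquad
G(u)=\frac{W_1(u)}{\Omega(u)(w-u)} .
\]
Here $\sum|b_n|\le C$. The function $U$ is analytic in the strip, and
$|U|\le C$ there by the maximum principle. The function whose residues
appear in \eqref{eq:ML} is $G\,(V/\Omega^2)^2$. For $|\im w|>1$, integrate
it term by term along the boundary of the strip. The sum in \eqref{eq:ML}
becomes
\[
\sum_{n,j}b_nb_j\,G[t_n,t_j]+2\sum_nb_n\,G(t_n)U(t_n).
\]
This identity extends analytically to all $w\notin Z$. The required bound
follows from \eqref{eq:W} and the product rule for divided differences.
\end{proof}

Fix $K=10^5$. Only the fact that $K$ is a constant will matter.

\begin{lem}
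\label{lem:rigid}
For every $c_1>0$ there are $c_2>0$ and $y_0$ with the following property.
Let $y\ge y_0$, and let \eqref{eq:hyp} hold with $\varepsilon=y^{-K}$.
Suppose that $|H(iy_1)|\ge c_1y_1^{-4}$ for some $y_1\in[2,y]$. Then there
is $L\in[1,y^{1000}]$ such that
\[
|\arg H(t+iy)|\le y^{-1/2},\qquad |H(t+iy)|\ge c_2|H(iy_1)|
\qquad\text{for } L/y\le|t|\le L .
\]
\end{lem}

\begin{proof}
Constants may depend on $c_1$. By \eqref{eq:pick},
$|\rho(iy_1)|\ge cy_1^{-7}$. When $|w|\le y^{1000}$ and $\dist(w,Z)\ge c$,
the error in \eqref{eq:poly} is $O(y^{-34000})$. It is thus negligible
against $y^{-1}\br{w}^{-9}$.

\emph{Step 1: dominant terms.} Write $p=\sum p_kw^k$ and $q=\sum q_kw^k$.
Call $R>0$ a \emph{break} if two nonzero terms of $p$, or two nonzero
terms of $q$, have equal modulus on $|w|=R$. There are at most $240$
breaks. Call $R$ \emph{$D$-regular} if it differs from every break by a
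factor of at least $D$. At such a radius, one term of $p$ exceeds each of
the others by the factor $D$. Its index is constant between consecutive
breaks. The same holds for $q$, unless $q=0$.

Let $D_0$ be a large constant and $D_0/2\le D\le y$. Suppose that
$|w|\in[y_1,y^{1000}]$ is $D$-regular and $\dist(w,Z)\ge c$. Then the
dominant term of $p$ satisfies
\begin{equation}
|p_kw^k|\ge\frac{|p(iy_1)|}{16}\ge c|\rho(iy_1)|\ge c|w|^{-7},\qquad
\rho(w)=p_kw^k\bigl(1+O(1/D)\bigr).
\label{eq:dom}
\end{equation}

\emph{Step 2: $\Phi$ is nearly a positive constant.} Let $D_0\le D\le y$,
let $|w|\in[D_0y_1,y^{999}]$ be $D$-regular, and let $\im w\ge4$. Consider
the disc of radius $(\im w)/2$ about $w$. By \eqref{eq:dom}, with $D/2$ in
place of $D$, the functions $g_1=e^{3iw}x$ and $g_2=e^{-iw}z$ have no zeros
in this disc. They are $O(|w|^2)$ there, and at the centre
$|g_1g_2^3|=|\rho\Phi^3|\ge c|w|^{-13}$. The gradient estimate for the
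positive harmonic functions $\log(C|w|^2/|g_j|)$ gives
$|g_j'/g_j|\le C\log|w|/\im w$ at the centre. Therefore
\[
\frac\tau\rho=-i\Phi\Bigl(\frac{z'}z-\frac{x'}x\Bigr)
=4\Phi\Bigl(1+O\Bigl(\frac{\log|w|}{\im w}\Bigr)\Bigr).
\]
If $\log|w|/\im w$ is small enough, this gives $|\tau|\ge c|w|^{-9}$. Then
$q\ne0$ and $\tau=q_lw^l(1+O(1/D))$, with $q_lw^l$ the dominant term. So
\begin{equation}
\Phi(w)=\frac{q_l}{4p_k}\,w^{l-k}
\Bigl(1+O\Bigl(\frac1D+\frac{\log|w|}{\im w}\Bigr)\Bigr).
\label{eq:Phi}
\end{equation}
For $D_0$ large, the relative error is below $1/4$ on the arc
$\pi/8\le\arg w\le7\pi/8$. If $l\ne k$, then $\cos((l-k)\arg w)$ takes
values above $1/2$ and below $-1/2$ on this arc. Since $q_l/p_k$ is real
and $\re\Phi>0$, we conclude that $l=k$ and $q_k/p_k>0$.

The $D_0$-regular radii in $[D_0y_1,y^{999}]$ form at most $241$ intervals.
On each of them, $|\Phi(iR)|$ varies by a factor of at most two. The rest
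of $[y_1,y^{999}]$ has bounded measure with respect to $dR/R$. The second
inequality in \eqref{eq:pick} therefore gives
\begin{equation}
|\Phi(iR)|\ge c|\Phi(iy_1)|\qquad(y_1\le R\le y^{999}).
\label{eq:Philow}
\end{equation}

\emph{Step 3: choice of $L$.} One of the intervals $(y^{4j},y^{4j+4})$,
$1\le j\le241$, contains no break. Put $L=y^{4j+2}$. For $w=t+iy$ with
$L/y\le|t|\le L$, the radius $|w|$ is $y$-regular. By \eqref{eq:dom} and
\eqref{eq:Phi}, with one index $k$ for all these $w$,
\[
\rho(w)=p_kt^k\bigl(1+O(1/y)\bigr),\qquad
\Phi(w)=\frac{q_k}{4p_k}\bigl(1+O(y^{-1}\log y)\bigr).
\]
The lower bound for $|H|=|\rho\Phi^3|$ now follows from \eqref{eq:dom} and
from \eqref{eq:Philow} with $R=L$.

For the bound on the argument, it remains to show that $p_kt^k>0$ for both
signs of $t$. By \eqref{eq:growth}, $|x(iy_1)|\ge cy^{-10}$. Jensen's
formula then shows that $x$ has $O(L)$ zeros in $|w|\le2L$. So each of the
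intervals $\pm[L/2,L]$ contains a point at distance at least $c$ from $Z$.
At these two points, \eqref{eq:dom} holds and $\rho\ge0$. This gives the
required sign.
\end{proof}

\subsection{The weak-type inequality}
\label{sec:weak}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Suppose that $\|x\|_{2,\infty}=1$ and $S(x)\le\varepsilon$. We derive a
contradiction when $\varepsilon>0$ is a sufficiently small absolute
constant. Put
\[
H_y(t)=H(t+iy),\qquad
\alpha_y=\re\sqrt{-H_y}=|H_y|^{1/2}\sin\bigl(|\arg H_y|/2\bigr).
\]
Since $b<3$, $H$ is a polynomial in $e^{2\pi iw/T}$ without constant term.
For any continuous subharmonic $v$ on $\mathbb C$, the integral
$\int_0^Tv(H_y)\,dt$ is therefore nonincreasing in $y$ and at least
$Tv(0)$.

\emph{Step 1: a priori bounds.} We use Peetre's maximal function
\cite{peetre}, $x^*(t)=\sup_u|x(t+u)|\br{u}^{-2}$. Since $x$ is its own
convolution with a fixed Schwartz function,
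$x^*\le C\,|x|*\br{\cdot}^{-2}$. Since $H=(e^{3iw}x)(e^{-iw}z)^3$, the
function $|H_y|^{1/4}$ is at most the Poisson integral of $|x|+|z|$.
Convolution with an integrable kernel is bounded on weak $L^2$. Hence, for
all $\mu>0$ and $y\ge0$,
\begin{equation}
|\{x^*>\mu\}|\le C\mu^{-2},\qquad |\{|H_y|^{1/2}\ge\mu\}|\le C\mu^{-1}.
\label{eq:apriori}
\end{equation}
Also, $x^*\ge\sup|x|/4$ on an interval of length $2<T$. So there is an
absolute constant $C_0$ with $|x|\le C_0$ and $|H_y|\le C_0^4$.

Let $N(\mu)$ be the set of $t$ such that
$|x'(t_n)|>\mu\br{t_n-t}^2$ for some zero $t_n$. Only zeros with
$|x'(t_n)|>\mu$ contribute, each an interval of length at most
$2(|x'(t_n)|/\mu)^{1/2}$. So
\begin{equation}
|N(\mu)|\le2\varepsilon/\mu .
\label{eq:N}
\end{equation}

We will twice use the following covering fact. Let $E,E'$ be periodic
sets. Suppose each point of $E$ lies in an open interval, of uniformly
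bounded length, in which $E$ has density at most $\vartheta$ and $E'$ has
density at least $1/2$. Then
\begin{equation}
|E|\le4\vartheta|E'|.
\label{eq:cover}
\end{equation}
To see this, cover a compact subset of $E\cap[0,mT]$ by finitely many of
the intervals, with overlap at most two, and let $m\to\infty$.

\emph{Step 2: $\alpha_y$ is small.} Put
$y(\lambda)=(\varepsilon\lambda)^{-1/(2K)}$. For $0<\lambda\le C_0$, this is
uniformly large when $\varepsilon$ is small. We claim that
\begin{equation}
|\{\alpha_y>\lambda^2\}|\le Cy^{-1/2}\lambda^{-2}
\qquad\text{for } y=y(\lambda),\quad 0<\lambda\le C_0 .
\label{eq:level}
\end{equation}
By \eqref{eq:N}, $|N(\lambda y^{-K})|\le2y^{-K}\lambda^{-2}$. By
\eqref{eq:apriori}, the sets $\{x^*>y\lambda\}$ and
$\{|H_y|^{1/2}\ge y^{1/2}\lambda^2\}$ have measure at most
$Cy^{-1/2}\lambda^{-2}$. Remove these three sets from
$\{\alpha_y>\lambda^2\}$, and call the rest $E$. On $E$ we have
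$|H_y|>\lambda^4$ and $|\arg H_y|>2y^{-1/2}$.

For $t_*\in E$, apply Lemma \ref{lem:rigid} to $x(t_*+\cdot)/(y\lambda)$,
with $y_1=y$ and $c_1=1$. In the interval $(t_*-L,t_*+L)$, the set $E$ has
density at most $1/y$, and $\{|H_y|\ge c_2\lambda^4\}$ has density at least
$1/2$. By \eqref{eq:cover} and \eqref{eq:apriori},
$|E|\le Cy^{-1}\lambda^{-2}$. This proves \eqref{eq:level}.

Now put $M(\lambda)=\int_0^T(\alpha_{y(\lambda)}-\lambda^2)_+\,dt$. The
function $h\mapsto(\re\sqrt{-h}-4\lambda^2)_+$ is subharmonic, and
$y(\lambda)\ge y(2\lambda)$. Hence
\[
M(\lambda)\le M(2\lambda)+3\lambda^2\,|\{\alpha_{y(\lambda)}>\lambda^2\}|
\le M(2\lambda)+C(\varepsilon\lambda)^{1/(4K)} .
\]
Since $M(\lambda)=0$ for $\lambda\ge C_0$, summing the geometric series
gives
\begin{equation}
M(\lambda)\le C\varepsilon^{1/(4K)}\qquad(\lambda>0).
\label{eq:M}
\end{equation}

\emph{Step 3: $\alpha_y$ controls $H_y$.} We follow the subharmonic
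function method for Kolmogorov-type inequalities (cf.\
\cite{pichorides,davis}). Write $s=\sqrt{-h}=\alpha+i\beta$ with
$\alpha\ge0$, and set
\[
v(h)=\re\frac{s^2}{1+s}=\frac{\alpha^2}{1+\alpha}
-\frac{\beta^2}{(1+\alpha)\bigl((1+\alpha)^2+\beta^2\bigr)} .
\]
This function is continuous on $\mathbb C$ and harmonic off $[0,\infty)$.
On both sides of the slit, $\partial_\alpha v=\re(1-(1+s)^{-2})\ge0$. So
$v$ is subharmonic, the origin being removable, and $v(0)=0$. For
$h=H_y/\mu^2$, the integral of the last fraction is thus at most that of
$\alpha^2/(1+\alpha)$. If $|s|\ge2$, then either $\alpha\ge1$ and
$\alpha^2/(1+\alpha)\ge1/2$, or $\alpha<1$ and the last fraction is at
least $3/14$. Consequently,
\begin{equation}
|\{|H_y|^{1/2}\ge2\mu\}|\le7\int_0^T
\min\Bigl(\frac{\alpha_y}\mu,\frac{\alpha_y^2}{\mu^2}\Bigr)dt
\qquad(\mu>0).
\label{eq:kolm}
\end{equation}

\emph{Step 4: contradiction.} Choose $\lambda\le C_0$ with
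$|\{|x|>\lambda\}|\ge\frac34\lambda^{-2}$. By \eqref{eq:apriori}, there is
an absolute $D\ge1$ with $|\{x^*>D\lambda\}|\le\frac18\lambda^{-2}$. Let
$\kappa\in(0,1)$ be a constant to be fixed, and put $y=y(\kappa\lambda)$.
For $\varepsilon$ small in terms of $\kappa$,
\[
|N(\lambda y^{-K})|\le2(\varepsilon\lambda/\kappa)^{1/2}\lambda^{-2}
\le\tfrac18\lambda^{-2}.
\]
So the set
$E=\{|x|>\lambda,\ x^*\le D\lambda\}\setminus N(\lambda y^{-K})$ has measure
at least $\frac12\lambda^{-2}$.

For $t_*\in E$, the signal $\tilde x=x(t_*+\cdot)/(D\lambda)$ satisfies
\eqref{eq:hyp} with $y^{-K}$ in place of $\varepsilon$, and
$|\tilde x(0)|\ge1/D$. By \eqref{eq:growth}, all such signals and their
analytic signals $\tilde z$ form normal families of entire functions. In
any limit, $\tilde x\tilde z^3$ is nonzero at the origin, and so it cannot
vanish on a segment. Hence
$\max_{2\le y_1\le3}|(\tilde x\tilde z^3)(iy_1)|\ge c_1$, where $c_1>0$
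depends only on $D$.

Lemma \ref{lem:rigid} and \eqref{eq:cover}, with $\vartheta=1$, now give
$|\{|H_y|^{1/2}\ge2\mu\}|\ge\frac18\lambda^{-2}$ for $\mu=c\lambda^2$. The
constant $c$ is independent of $\kappa$ and $\varepsilon$. Split the
integral in \eqref{eq:kolm} at $\alpha_y=2\kappa^2\lambda^2$. By
\eqref{eq:M} and \eqref{eq:apriori},
\[
\frac1{8\lambda^2}\le\frac{14M(\kappa\lambda)}\mu
+\frac7{\mu^2}\int_0^{2\kappa^2\lambda^2}2u\,|\{\alpha_y>u\}|\,du
\le\frac{C\bigl(\varepsilon^{1/(4K)}+\kappa^2\bigr)}{\lambda^2}.
\]
This is impossible if first $\kappa$ and then $\varepsilon$ are chosen
small enough.
\end{proof}

\begin{rmk}
The proof of Theorem \ref{thm:locks} settles \eqref{eq:bern} at $p=1$ for
periodic signals of one variable. The inequality holds on $\T[a,b]$ with a
positive constant if and only if $b<3a$, and the best constant is then
comparable to $(3-b/a)^{1/2}$.
\end{rmk}

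\section{Analytical examples}
\label{sec:5}

\subsection{Downward bias from a third harmonic}

Let $\sigma=\sin t+\varepsilon\sin3t$ with $0<\varepsilon\le1/3$. In
$x_\theta$, the third harmonic has relative amplitude
$\varepsilon(\theta^2+1)/(\theta^2+9)<1/3$. The phase of the analytic
signal is then strictly increasing, so $x_\theta$ is positive exactly on an
interval $(t_0,t_0+\pi)$ modulo $2\pi$. The term $x_\theta'$ in
\eqref{eq:f} contributes zero, and we get
\[
f(\theta)=-\frac2\pi\cos t_0\,
\Bigl(1-\varepsilon+\frac{4\varepsilon}3\cos^2t_0\Bigr).
\]
The sign of $\cos t_0$ is that of
\[
x_\theta(\pi/2)=2\theta\Bigl(\frac{\theta^2-1}{(\theta^2+1)^2}
-\varepsilon\,\frac{\theta^2-9}{(\theta^2+9)^2}\Bigr),
\]
which is positive for $\theta\ge1$. The locks are thus the solutions in
$(0,1)$ of
\[
\frac{(1-\theta^2)(9+\theta^2)^2}{(9-\theta^2)(1+\theta^2)^2}=\varepsilon .
\]
The left-hand side decreases from $9$ to $0$, so there is exactly one lock,
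$\theta=1-\frac4{25}\varepsilon+O(\varepsilon^2)$. By Lemma \ref{lem:avg},
the estimate ends up near it from any initial state with $\theta(0)>0$,
provided the gain is small enough. For $\varepsilon=1/3$, the input consists
of the first two terms of a square wave, and the lock is at
$\theta\approx0.949$. For comparison, \eqref{eq:linear} gives
$\theta=1+\frac4{25}\varepsilon^2+O(\varepsilon^4)$. For this input, the
sign turns a second-order upward bias into a first-order downward one.

\subsection{Arbitrarily low locks from two tones}

Fix any $\theta_1\in(0,1)$. Let $\sigma$ be the input defined by
\eqref{eq:frozen} with $\theta=\theta_1$ and $x_{\theta_1}=\sin^3t$. It
contains only the frequencies $1$ and $3$, and $f(\theta_1)<0$ because
$Q(\sin^3t)=0$.

As $\theta\to0$, $x_\theta/(2\theta)$ tends to a signal whose two
amplitudes have the ratio $3(1+\theta_1^2)/(1+\theta_1^2/9)\ne3$. A
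combination of these two frequencies with $Q=0$ has two triple zeros half a
period apart. It is therefore a multiple of a translate of $\sin^3t$, with
amplitude ratio three. So the limit signal has $Q>0$, and $f>0$ near zero.
By Lemma \ref{lem:avg}, an estimate initialized in $(0,\theta_1)$ stays
there for all time when the gain is small enough.

\section{Conclusions}
\label{sec:6}

With a signed regressor, the locks of an adaptive notch filter depend on
the slopes of the filtered signal at its zeros, and they can fall below
every frequency of the input. For periodic inputs in a band $[a,b]$ with
$b<3a$, the infimum of the locks is comparable to $a(3-b/a)^{1/4}$. For
$b\ge3a$, there is no positive lower bound. Restricting the input to a band
of ratio at most $7/4$ keeps all locks inside that band.

The analysis covers noise-free periodic inputs. The admissible gain depends
on the input and on the set of initial states, and the constants in
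\eqref{eq:main} are not explicit. We have shown that the supremum of the
ratios $r$ with $\ell(r)=1$ lies in $[7/4,2]$, but we have not determined
it.

\begin{thebibliography}{99}

\bibitem{hsu} L.~Hsu, R.~Ortega, G.~Damm, A globally convergent frequency
estimator, IEEE Trans. Automat. Control 44 (1999) 698--713.

\bibitem{mojiri} M.~Mojiri, A.~R.~Bakhshai, An adaptive notch filter for
frequency estimation of a periodic signal, IEEE Trans. Automat. Control 49
(2004) 314--318.

\bibitem{ruderman} M.~Ruderman, One-parameter robust global frequency
estimator for slowly varying amplitude and noisy oscillations,
arXiv:2101.12497.

\bibitem{sethares} W.~A.~Sethares, I.~M.~Y.~Mareels, B.~D.~O.~Anderson,
C.~R.~Johnson, R.~R.~Bitmead, Excitation conditions for signed regressor
least mean squares adaptation, IEEE Trans. Circuits Syst. 35 (1988)
613--624.

\bibitem{danchin} R.~Danchin, Local theory in critical spaces for
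compressible viscous and heat-conductive gases, Comm. Partial Differential
Equations 26 (2001) 1183--1233.

\bibitem{planchon} F.~Planchon, Sur une in\'egalit\'e de type Poincar\'e,
C. R. Acad. Sci. Paris 330 (2000) 21--23.

\bibitem{li} D.~Li, On a frequency localized Bernstein inequality and some
generalized Poincar\'e-type inequalities, arXiv:1212.0183.

\bibitem{lisire} D.~Li, Y.~Sire, Remarks on the Bernstein inequality for
higher order operators and related results, arXiv:2109.07952.

\bibitem{eremenko} A.~Eremenko, D.~Novikov, Oscillation of Fourier
integrals with a spectral gap, arXiv:math/0301060.

\bibitem{steinerberger} S.~Steinerberger, Wasserstein distance, Fourier
series and applications, Monatsh. Math. 194 (2021) 305--338.

\bibitem{jiang} F.~Jiang, On a family of one-dimensional oscillation
inequalities, arXiv:2608.04639.

\bibitem{zygmund} A.~Zygmund, Trigonometric Series, 2nd ed., Cambridge
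University Press, 1959.

\bibitem{khalil} H.~K.~Khalil, Nonlinear Systems, 3rd ed., Prentice Hall,
2002.

\bibitem{logan} B.~F.~Logan, Information in the zero crossings of bandpass
signals, Bell Syst. Tech. J. 56 (1977) 487--510.

\bibitem{peetre} J.~Peetre, On spaces of Triebel--Lizorkin type, Ark. Mat.
13 (1975) 123--130.

\bibitem{pichorides} S.~K.~Pichorides, On the best values of the constants
in the theorems of M.~Riesz, Zygmund and Kolmogorov, Studia Math. 44 (1972)
165--179.

\bibitem{davis} B.~Davis, On the weak type $(1,1)$ inequality for conjugate
functions, Proc. Amer. Math. Soc. 44 (1974) 307--311.

\end{thebibliography}

\end{document}
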